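# Coupled Usage–Sense Processes: A Short Proof of Statistical Recovery

Claude

*Autonomous unpublished manuscript*

## Abstract

The Coupled Usage–Sense Process (CUSP) of Ezoe and Hisano describes the history of a word by displacement operators computed from fitted Gaussian mixtures. Their recovery theorem gives the rate $n^{-1/2}$ for these operators and their squared distances, and its proof follows the estimation error through each stage of the construction. We give a shorter proof. Once the component transport plans are treated as free variables, a sum over component paths shows that every quantity in the theorem is locally Lipschitz. The plans are then controlled by a sign argument that needs no linear programming theory. The statistical input is the same as in the original proof. The argument also removes the hypothesis on the support size of the plans, so it covers words whose component prevalences stay fixed.

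## 1 Introduction

CUSP [1] fits a Gaussian mixture to the usages of a word in each period, couples consecutive mixtures by optimal transport, and composes the couplings into one process. Change is measured by second moments of the increments of that process. The main guarantee, Theorem 3.7 of [1], says that these moments and the squared distances derived from them are estimated at the parametric rate.

The only earlier proof we know is in Appendix H of [1]. It takes the rate for the mixture parameters from Chen and Tan [2]. It then bounds, in turn, the errors in the Gaussian maps and costs, the component plans, the operators, the eigenvectors, and the distances. The last two steps are imported from [3]. The coupling itself comes from mixture optimal transport [4, 5], and Boïté et al. [6] study the stability of its optimal value. Stability of the solutions of linear programs is classical [7, 8], and limit laws for random programs are known even in degenerate cases [9, 10].

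Two choices lengthen the original argument. First, it keeps the optimal basis of each transport problem fixed, which requires reduced costs and a nondegenerate plan. Second, it conditions on the components at two endpoint periods, which requires a formula for conditional cross-covariances. Neither choice is needed for a rate.

**We deduce the recovery theorem from one deterministic Lipschitz bound.** The proof has three parts. (i) Conditioning on the whole component path makes each displacement an affine function of one Gaussian vector, so the operators can be written down directly. (ii) One elementary matrix inequality handles square roots, inverse square roots, and modes together. (iii) If a plan moved much faster than its marginals, the limiting direction of motion would contradict its uniqueness.

These tools have precedents. The composed affine map in (i) appears inside the proof of Proposition F.1 of [1]. The inequality in (ii) is standard [11, 12]. The conclusion of (iii) is a case of the known isolated calmness of linear programs [7, 8], and taking a limit of normalized differences is a common device in variational analysis [13]. We prove all three from scratch. The contribution is the shorter route to the theorem and the removal of its support hypothesis.

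## 2 The Gaussian coupled process

We recall the construction of [1] for one word and omit the word from the notation. The number of periods $T$, the dimension $d$, and the component counts $K_t$ are fixed. We write $\|\cdot\|$ for the Euclidean norm of all entries of an array, $\langle\cdot,\cdot\rangle$ for its inner product, and $\|\cdot\|_2$ for the spectral norm.

### 2.1 Period mixtures and their couplings

The usage distribution in period $t$ is
$$
\gamma_t=\sum_{k=1}^{K_t}\pi_{t,k}\,\mathcal N(\mu_{t,k},\Sigma_{t,k}).
$$
Let $\theta=(\pi,\mu,\Sigma)$ collect the parameters of all periods. It lies in the set $\Theta$ of parameters with positive definite covariances and with positive weights summing to one in each period.

For quadratic cost, the unique optimal coupling of two nonsingular Gaussians is given by an affine map [14, Chapter 2]. From component $k$ of period $t$ to component $\ell$ of period $t+1$, this map is $x\mapsto\mu_{t+1,\ell}+A_{t,k,\ell}(x-\mu_{t,k})$. Its linear part and its cost are
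$$
\begin{aligned}
A_{t,k,\ell}&=\Sigma_{t,k}^{-1/2}\bigl(\Sigma_{t,k}^{1/2}\Sigma_{t+1,\ell}\Sigma_{t,k}^{1/2}\bigr)^{1/2}\Sigma_{t,k}^{-1/2},\\
C_t(k,\ell)&=\|\mu_{t,k}-\mu_{t+1,\ell}\|^2+\operatorname{tr}\bigl[(I-A_{t,k,\ell})\Sigma_{t,k}(I-A_{t,k,\ell})^\top\bigr].
\end{aligned}
\tag{1}
$$
The component plan $Q_t$ minimizes $\langle C_t,Q\rangle$ over entrywise nonnegative matrices $Q$ with row sums $\pi_t$ and column sums $\pi_{t+1}$.

**Assumption 2.1 (Unique population plans).** At the true parameter $\theta$, each $Q_t$ is the only minimizer.

The component sequence $Z=(Z_1,\dots,Z_T)$ is the Markov chain with path probabilities
$$
p(z)=\pi_{1,z_1}\prod_{t=1}^{T-1}\frac{Q_t(z_t,z_{t+1})}{\pi_{t,z_t}}.
\tag{2}
$$
Given $Z=z$, the state starts from $X_1\sim\mathcal N(\mu_{1,z_1},\Sigma_{1,z_1})$ and follows the optimal maps:
$$
X_{t+1}-\mu_{t+1,z_{t+1}}=A_{t,z_t,z_{t+1}}(X_t-\mu_{t,z_t}).
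\tag{3}
$$

### 2.2 Operators, modes, and distances

Put $\phi_{\rm full}(t)=X_t$, $\phi_{\rm mean}(t)=\mu_{t,Z_t}$, and $\phi_{\rm dev}(t)=X_t-\mu_{t,Z_t}$. For $\bullet\in\{\rm full,mean,dev\}$, the displacement operator is
$$
\mathbf M_\bullet(t,s)=\mathbb E\bigl[(\phi_\bullet(t)-\phi_\bullet(s))(\phi_\bullet(t)-\phi_\bullet(s))^\top\bigr].
$$
The modes $u_1,\dots,u_d$ are orthonormal eigenvectors of $\mathcal M=\sum_{t<T}\mathbf M_{\rm mean}(t,t+1)$, with eigenvalues $\lambda_1\ge\dots\ge\lambda_d$. The squared distances are
$$
d_{\bullet,\rm tr}(t,s)^2=\operatorname{tr}\mathbf M_\bullet(t,s),\qquad
d_{\bullet,r}(t,s)^2=u_r^\top\mathbf M_\bullet(t,s)\,u_r .
$$
Only the first $R$ modes are retained.

**Assumption 2.2 (Separated retained modes).** For some $\delta>0$, we have $\lambda_r-\lambda_{r+1}\ge\delta$ for all $r\le R$, with the convention $\lambda_{d+1}=-\infty$.

## 3 Stability and recovery

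We state three elementary facts, combine them into a deterministic bound, and apply that bound to the estimator. Appendices B and C contain the proofs.

### 3.1 Operators as sums over paths

For any path $z$, set $B_1(z)=I$ and $B_{t+1}(z)=A_{t,z_t,z_{t+1}}B_t(z)$.

**Lemma 3.1 (Path formula).** Fix $t,s$, and write $a_z=\mu_{t,z_t}-\mu_{s,z_s}$ and $G_z=B_t(z)-B_s(z)$. Then
$$
\begin{aligned}
\mathbf M_{\rm mean}(t,s)&=\sum_z p(z)\,a_za_z^\top,\\
\mathbf M_{\rm dev}(t,s)&=\sum_z p(z)\,G_z\Sigma_{1,z_1}G_z^\top,\\
\mathbf M_{\rm full}(t,s)&=\mathbf M_{\rm mean}(t,s)+\mathbf M_{\rm dev}(t,s).
\end{aligned}
\tag{4}
$$

The sums include paths of probability zero, and the only denominators in $p(z)$ are the positive weights $\pi_{t,k}$. The same formula therefore applies when the support of a plan changes.

### 3.2 Functions of symmetric matrices

If $S=\sum_i\alpha_iv_iv_i^\top$ is a spectral decomposition, write $f(S)=\sum_if(\alpha_i)v_iv_i^\top$.

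**Lemma 3.2 (Lipschitz matrix functions).** Let $S,S'$ be symmetric, and let $f$ be $L$-Lipschitz on an interval containing both spectra. Then $\|f(S')-f(S)\|\le L\|S'-S\|$.

### 3.3 Unique component plans

Let $H$ be the linear map sending a matrix to its row and column sums. Call a nonnegative matrix $Q$ *optimal for $C$* if it minimizes $\langle C,\cdot\rangle$ among nonnegative matrices with marginals $HQ$.

**Lemma 3.3 (Stability from uniqueness).** Suppose that $Q$ is optimal for $C$ and is the only optimal matrix with its marginals. Then there is $L>0$ such that
$$
\|Q'-Q\|\le L\,\|HQ'-HQ\|
$$
whenever $Q'$ is optimal for some $C'$ with $\|C'-C\|\le1/L$.

The matrix $Q'$ need not be a unique optimum, and its support may differ from that of $Q$.

### 3.4 Deterministic stability and statistical recovery

Primes denote quantities built from a second parameter $\theta'$, using any optimal plans and any ordered orthonormal eigenbasis.

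**Theorem 3.4 (Deterministic stability).** Under Assumptions 2.1 and 2.2, there are $L,\varepsilon>0$ such that every $\theta'\in\Theta$ with $\|\theta'-\theta\|\le\varepsilon$ satisfies
$$
\|\mathbf M'_\bullet(t,s)-\mathbf M_\bullet(t,s)\|_2+\bigl|d'_{\bullet,\rho}(t,s)^2-d_{\bullet,\rho}(t,s)^2\bigr|\le L\|\theta'-\theta\|
$$
for all $t,s$, all $\bullet\in\{\rm full,mean,dev\}$, and all $\rho\in\{\mathrm{tr},1,\dots,R\}$. Assumption 2.2 is not needed when $\rho=\mathrm{tr}$.

Now suppose that period $t$ supplies $n_t$ independent draws from $\gamma_t$. Put $n=\min_tn_t$, and let hats mark the quantities built from the fitted parameter $\widehat\theta$.

**Assumption 3.5 (Estimation).** The counts $K_t$ are known, $\theta\in\Theta$, and the pairs $(\mu_{t,k},\Sigma_{t,k})$ are distinct within each period. Each mixture is fitted by penalized maximum likelihood under the conditions of Chen and Tan [2], which are recalled in Appendix C.

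**Theorem 3.6 (Statistical recovery).** Let Assumptions 2.1, 2.2, and 3.5 hold. As $n\to\infty$, for every $\bullet\in\{\rm full,mean,dev\}$ and $\rho\in\{\mathrm{tr},1,\dots,R\}$,
$$
\max_{t,s}\bigl\|\widehat{\mathbf M}_\bullet(t,s)-\mathbf M_\bullet(t,s)\bigr\|_2=O_p(n^{-1/2}),
$$
$$
\max_{t,s}\bigl|\widehat d_{\bullet,\rho}(t,s)^2-d_{\bullet,\rho}(t,s)^2\bigr|=O_p(n^{-1/2}).
$$

This is Theorem 3.7 of [1] without its additional hypothesis that $|\operatorname{supp}Q_t|=K_t+K_{t+1}-1$.

## 4 Examples

### 4.1 Fixed prevalences: recovery with small support

Suppose that two consecutive periods have the same mixture, with $K\ge2$ distinct components. The cost matrix is zero on the diagonal and positive elsewhere. If the components now move slightly while their weights stay fixed, each diagonal cost remains the strict minimum of its row. In both situations the unique plan is $\operatorname{diag}(\pi_t)$, which has $K<2K-1$ positive entries. The support hypothesis of [1] excludes these histories, while Assumption 2.1 admits them.

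### 4.2 Tied plans: failure of stability

Take $T=d=2$, weights $1/2$, and identity covariances. Place the centers at $\pm(1,0)$ in the first period and at $\pm(h,1)$ in the second. For $h>0$ the unique plan matches equal signs, and for $h<0$ it matches opposite signs. Hence
$$
\lim_{h\downarrow0}\mathbf M_{\rm mean}(1,2)=\begin{pmatrix}1&-1\\-1&1\end{pmatrix},\qquad
\lim_{h\uparrow0}\mathbf M_{\rm mean}(1,2)=\begin{pmatrix}1&1\\1&1\end{pmatrix}.
$$
At $h=0$ the bound in Theorem 3.4 fails for every choice of population plan. Uniqueness therefore cannot be dropped from that theorem.

## 5 Conclusion

The CUSP operators and retained squared distances are locally Lipschitz in the mixture parameters and the plans, and a unique plan moves by at most a constant multiple of the change in its marginals. These quantities therefore inherit the rate of any consistent estimator of the mixture parameters. For penalized maximum likelihood, this is the recovery theorem of Ezoe and Hisano.

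## References

[1] H. Ezoe and R. Hisano. Coupled Usage–Sense Processes: Temporal and attributable lexical semantic change. arXiv:2609.30974, 2026.

[2] J. Chen and X. Tan. Inference for multivariate normal mixtures. *Journal of Multivariate Analysis*, 100(7):1367–1383, 2009.

[3] H. Ezoe and R. Hisano. Multiscale Euclidean network trajectories: Second-moment geometry, attribution, and change points. arXiv:2605.04589, 2026.

[4] Y. Chen, T. T. Georgiou, and A. Tannenbaum. Optimal transport for Gaussian mixture models. *IEEE Access*, 7:6269–6278, 2019.

[5] J. Delon and A. Desolneux. A Wasserstein-type distance in the space of Gaussian mixture models. *SIAM Journal on Imaging Sciences*, 13(2):936–970, 2020.

[6] S. Boïté, E. Tanguy, J. Delon, A. Desolneux, and R. Flamary. Differentiable expectation-maximisation and applications to Gaussian mixture model optimal transport. arXiv:2509.02109, 2025.

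[7] S. M. Robinson. Some continuity properties of polyhedral multifunctions. *Mathematical Programming Studies*, 14:206–214, 1981.

[8] M. J. Cánovas, A. Y. Kruger, M. A. López, J. Parra, and M. A. Théra. Calmness modulus of linear semi-infinite programs. *SIAM Journal on Optimization*, 24(1):29–48, 2014.

[9] M. Klatt, A. Munk, and Y. Zemel. Limit laws for empirical optimal solutions in stochastic linear programs. arXiv:2007.13473, 2020.

[10] S. Liu, F. Bunea, and J. Niles-Weed. Asymptotic confidence sets for random linear programs. arXiv:2302.12364, 2023.

[11] R. Bhatia. *Matrix Analysis*. Springer, 1997.

[12] T. P. Wihler. On the Hölder continuity of matrix functions for normal matrices. *Journal of Inequalities in Pure and Applied Mathematics*, 10(4), Article 91, 2009.

[13] A. L. Dontchev and R. T. Rockafellar. *Implicit Functions and Solution Mappings*. Springer, second edition, 2014.

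[14] G. Peyré and M. Cuturi. Computational optimal transport. *Foundations and Trends in Machine Learning*, 11(5–6):355–607, 2019.

## A Appendix guide and comparison

Appendix B proves the three lemmas, and Appendix C proves the two theorems. We use three published results: the Gaussian optimal map stated in Section 2.1, Weyl's eigenvalue inequality, and the parameter rate of Chen and Tan. The last concerns a single mixture and says nothing about couplings, plans, or modes. It is quoted in [1] in the same way. No lemma or theorem proved in [1] or [3] is used.

| Step | Proof in [1] | Present proof |
|---|---|---|
| Mixture parameters | Chen and Tan [2] | The same |
| Component plans | Basis matrices, reduced costs, and the support hypothesis (Lemma H.3) | Signs of one limiting direction (Lemma 3.3) |
| Operators | Marginal preservation, two decomposition theorems, endpoint cross-covariances, and their perturbation (Proposition 2.2, Theorems 3.1 and 3.2, Proposition F.1, Lemma H.4) | One sum over paths (Lemma 3.1) |
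| Gaussian maps and modes | Four matrix perturbation bounds (Lemma H.2), then eigenvector and distance bounds from Propositions C.4 and C.7 of [3] | One inequality (Lemma 3.2) |

## B Proofs of the three lemmas

**Proof of Lemma 3.1.** Condition on a path $Z=z$ of positive probability. The vector $\xi=X_1-\mu_{1,z_1}$ has mean zero and covariance $\Sigma_{1,z_1}$. Iterating (3) gives $X_t-\mu_{t,z_t}=B_t(z)\xi$. The mean, deviation, and full displacements are therefore $a_z$, $G_z\xi$, and $a_z+G_z\xi$. Their second moments are $a_za_z^\top$, $G_z\Sigma_{1,z_1}G_z^\top$, and the sum of these two. Averaging over $z$ gives (4). ∎

**Proof of Lemma 3.2.** Let $(\alpha_i,v_i)$ and $(\beta_j,w_j)$ be orthonormal eigensystems of $S$ and $S'$. Then
$$
\bigl|v_i^\top(f(S')-f(S))w_j\bigr|
=|f(\beta_j)-f(\alpha_i)|\,|v_i^\top w_j|
\le L\,|\beta_j-\alpha_i|\,|v_i^\top w_j|
=L\,\bigl|v_i^\top(S'-S)w_j\bigr|.
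$$
Square and sum over $i$ and $j$. ∎

**Proof of Lemma 3.3.** Suppose that no $L$ works. Then there are costs $C^j\to C$ and matrices $Q^j$, optimal for $C^j$, with $\|Q^j-Q\|>j\,\|H(Q^j-Q)\|$. Along a subsequence,
$$
\frac{Q^j-Q}{\|Q^j-Q\|}\longrightarrow D,\qquad\text{where }\|D\|=1\text{ and }HD=0.
$$
For all large $j$, every nonzero entry of $D$ has the same sign as the corresponding entry of $Q^j-Q$. Thus $Q>Q^j\ge0$ at the entries where $D<0$, and $Q^j>Q\ge0$ at the entries where $D>0$.

For each such $j$ and small enough $h>0$, the matrices $Q+hD$ and $Q^j-hD$ are therefore nonnegative. They have the same marginals as $Q$ and $Q^j$, respectively. Since $Q$ is the unique optimum, $\langle C,D\rangle>0$. Since $Q^j$ is optimal, $\langle C^j,D\rangle\le0$. This contradicts $C^j\to C$. ∎

## C Statistical recovery

**Proof of Theorem 3.4.** Write $Q=(Q_1,\dots,Q_{T-1})$. For now, ignore optimality and regard (1), (2), and (4) as formulas in free variables $(\theta',Q')$. We show that every quantity in the theorem is Lipschitz near $(\theta,Q)$. Recall that sums, products, and compositions preserve local Lipschitz continuity.

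*Operators and traces.* The functions $x^{1/2}$ and $x^{-1/2}$ are Lipschitz on $[c,\infty)$ for each $c>0$. By Lemma 3.2, the maps $S\mapsto S^{\pm1/2}$ are locally Lipschitz on positive definite matrices. Hence the matrices $A'_{t,k,\ell}$ and costs $C'_t$ in (1) are locally Lipschitz in $\theta'$. The operators (4) are polynomials in the entries of $Q',\pi',\mu',\Sigma',A'$ and the reciprocals $1/\pi'_{t,k}$. So these operators, their traces, and the symmetric matrix $\mathcal M'$ are Lipschitz near $(\theta,Q)$.

*Modes.* Fix $r\le R$. Assumption 2.2 gives $|\lambda_j-\lambda_r|\ge\delta$ for all $j\ne r$. Choose a Lipschitz function $f$ with $f(x)=1$ for $|x-\lambda_r|\le\delta/3$ and $f(x)=0$ for $|x-\lambda_r|\ge2\delta/3$. Weyl's inequality [11, Corollary III.2.6] states that $|\lambda'_j-\lambda_j|\le\|\mathcal M'-\mathcal M\|_2$ for every $j$. Near $(\theta,Q)$ the right side is at most $\delta/3$, so $f(\mathcal M')=u'_r{u'_r}^{\!\top}$. Consequently
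$$
d'_{\bullet,r}(t,s)^2=\operatorname{tr}\bigl[f(\mathcal M')\,\mathbf M'_\bullet(t,s)\bigr],
$$
which is Lipschitz near $(\theta,Q)$ by Lemma 3.2.

*Optimal plans.* Now let $Q'$ consist of optimal plans for $\theta'$. The costs are continuous in $\theta'$, and the marginals of $Q'_t$ are coordinates of $\theta'$. Applying Lemma 3.3 for each $t$ gives a constant $L_0$ such that $\|Q'-Q\|\le L_0\|\theta'-\theta\|$ whenever $\theta'$ is close enough to $\theta$. Thus $(\theta',Q')$ lies within $(1+L_0)\|\theta'-\theta\|$ of $(\theta,Q)$, and the Lipschitz bounds above give the claim. There are finitely many choices of $t,s,\bullet,\rho$, so one pair $L,\varepsilon$ serves for all of them. ∎

**The mixture estimator.** For a sample of size $m$, Chen and Tan [2] maximize the log-likelihood plus a penalty $P_m$ satisfying three conditions:

- **(C1)** $P_m=\sum_k\widetilde P_m(\Sigma_k)$.
- **(C2)** $\sup\max(0,P_m)=o(m)$. At parameters with nonsingular covariances, $P_m$ is differentiable, $P_m=o(m)$, and $\nabla P_m=o(\sqrt m)$.
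- **(C3)** For some $c>0$ and all large $m$, $\widetilde P_m(\Sigma)\le4(\log m)^2\log\det\Sigma$ whenever $\det\Sigma<cm^{-2d}$.

Their Theorem 2 applies when the number of components is known, the weights are positive, the covariances are nonsingular, and the components are distinct. It states that, after the labels are aligned, $\sqrt m$ times the parameter error converges in law to a centered Gaussian. The score expansion behind that theorem uses the gradient bound in (C2) uniformly near the true parameter, so the condition must be read in that sense, both here and in [1]. The penalty specified in [1] is $-m^{-1}\sum_k(\operatorname{tr}\Sigma_k^{-1}+\log\det\Sigma_k)$, whose gradient is $O(1/m)$ locally uniformly.

**Proof of Theorem 3.6.** Relabeling components only reorders the sums in (4), so we may align the fitted labels with the true ones. Applying the theorem of Chen and Tan in each of the $T$ periods, with $m=n_t\ge n$, gives $\|\widehat\theta-\theta\|=O_p(n^{-1/2})$. In particular, with probability tending to one, $\widehat\theta\in\Theta$ and $\|\widehat\theta-\theta\|\le\varepsilon$. On that event, Theorem 3.4 bounds both maxima by $L\|\widehat\theta-\theta\|$. ∎
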